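# Minimal Triangulations of Width Polynomial in the Treewidth, in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimal chordal I-maps of a Markov network are its minimal triangulations, and their cliques can be arbitrarily larger than necessary. We give a randomized algorithm which, from a connected graph with $m$ edges and an elimination ordering of width $k$, computes a minimal elimination ordering of width $O(k^{2.372})$ in expected time $\tilde O(m)$. When no ordering is supplied, time $m^{1+o(1)}$ suffices to obtain, with high probability, a minimal ordering of width $\tilde O(\mathr{tw}^{2.372})$, where tw is the treewidth. Under the Orthogonal Vectors Hypothesis some loss is unavoidable: width $k+k^{1-\varepsilon}$ cannot be guaranteed in almost linear time.

## 1 INTRODUCTION

Exact inference in a graphical model is usually carried out on a chordal graph containing the original structure (Lauritzen and Spiegelhalter 1988). Two things are asked of this graph. It should be *minimal*, so that no independence statement is discarded without need. Its cliques should also be *small*, because the cost of propagation is exponential in their size.

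De Campos and Huete (1997) gave an algorithm for the first goal. It obtains a minimal chordal I-map of a model isomorphic to an undirected graph, by repeatedly completing a separator and dividing the problem along it. Minimality does not imply the second goal: $K_{2,n-2}$ has treewidth 2, and also a minimal triangulation of width $n-2$. We ask how fast both goals can be reached together, once the Markov network is known.

For a graph with $n$ nodes and $m$ edges, a minimal triangulation can be computed in time $O(nm)$ (Rose et al. 1976, Ohtsuki 1976) or $O(n^\omega\log n)$ (Heggernes et al. 2005), where $\omega$ is the exponent of matrix multiplication. Dahlhaus (2002) obtained almost linear time for bounded degree. These algorithms do not control the width. The usual remedy is to start from a triangulation of small width and delete its superfluous edges (Kjærulff 1990, Blair et al. 2001), which can be done in time $O(nm)$ (Dahlhaus 1997). On general sparse graphs all these bounds are at least quadratic.

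Our main result starts from an ordering of width $k$. For any $W\geq 1$, it computes a minimal ordering of width $O(W+k\log n)$ in expected time $\tilde O(m+nk^\omega/W)$. From this we obtain width $O(k^\omega)$ in nearly linear time. The output need not be contained in the initial triangulation, and our conditional lower bound shows that this freedom is necessary. The method is to complete some separators, partly chosen at random, so that *every* minimal triangulation of the new graph is minimal for the old one and has small cliques.

Section 2 contains the definitions and the published results that we use. Section 3 develops a subroutine that finds some minimal ordering in nearly linear time. Section 4 proves the main theorem, and Section 5 the lower bound. Section 6 discusses what remains open.

## 2 PRELIMINARIES

The input is a connected graph $G=(U,E)$ with $n\geq2$ nodes and $m$ edges. Times refer to a word RAM, and $\tilde O$ hides powers of $\log n$. We fix $\omega\in[2,3]$ such that $r\times r$ matrices can be multiplied in time $O(r^\omega)$. We may take $\omega=2.372$ (Alman et al. 2025).

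For a set $R$ of nodes of a graph $F$, let $N_F(R)$ be the set of nodes outside $R$ having a neighbor in $R$, and let $N_F[R]=R\cup N_F(R)$. Two sets are *apart* if they are disjoint and no edge joins them. A set is *complete* if its nodes are pairwise adjacent, and a *clique* is a maximal complete set. We write $|F|$ for the number of nodes plus the number of edges.

A graph is *chordal* if it has no chordless cycle of length four or more. A *triangulation* of $F$ is a chordal supergraph on the same nodes. It is *minimal* if it contains no other triangulation, and its *width* is the size of its largest clique minus one. The *treewidth* is the least width of a triangulation.

If a dependency model is isomorphic to $G$, or to a dag with moral graph $G$, then its undirected I-maps are the supergraphs of $G$ (Pearl 1988). Its minimal chordal I-maps are therefore the minimal triangulations of $G$.

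### 2.1 ELIMINATION ORDERINGS AND JOIN TREES

Given an ordering $\alpha$ of the nodes, we obtain a triangulation $F_\alpha$ by making the later neighbors of each node, in turn, a complete set. We call $\alpha$ *minimal*, or *of width $k$*, when $F_\alpha$ is. Our algorithms return orderings, because $F_\alpha$ may be much larger than $F$.

A *tree decomposition* of $F$ is a tree of node sets, the *bags*, such that each edge lies in a bag and the bags containing any given node form a nonempty subtree. The *separator* of a tree edge is the intersection of its two bags. The remaining nodes fall on two *sides*, which are apart. A *join tree* of a chordal graph is a tree decomposition whose bags are its cliques.

**Theorem 1 (Rose et al., 1976)**

*(a) The later neighbors of $v$ in $F_\alpha$ form the set $N_F(C)$, where $C$ is the component of $v$ in the subgraph induced by $v$ and its predecessors.*

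*(b) Every chordal graph $H$ has an ordering with $H_\alpha=H$, which can be found in linear time.*

*(c) Deleting an edge from a chordal graph preserves chordality if and only if the common neighbors of its ends form a complete set. A triangulation is minimal if and only if no single added edge can be deleted in this way.*

**Theorem 2 (Bouchitté and Todinca, 2001)** *Let $K$ be a clique of a minimal triangulation of $F$.*

*(a) For every component $C$ of $F-K$ we have $N_F(C)\neq K$, and $F-N_F(C)$ has another component $C'$ with $N_F(C')=N_F(C)$.*

*(b) Any two nodes of $K$ that are not adjacent in $F$ belong to $N_F(C)$ for some component $C$ of $F-K$.*

**Theorem 3 (Gilbert et al., 1994; Pothen and Sun, 1990)** *Given a connected graph $F$ and an ordering $\alpha$, the width and a rooted join tree of $F_\alpha$ can be computed in time $\tilde O(|F|)$. Each clique is represented by a pointer to its parent and the list of its nodes that are not in the parent.*

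### 2.2 SAFE SUPERGRAPHS

**Definition 1** *A supergraph $F'$ of $F$, on the same nodes, is safe if every minimal triangulation of $F'$ is a minimal triangulation of $F$.*

Safety is transitive. A minimal ordering of a safe $F'$ is also minimal for $F$, with the same triangulation, because $F_\alpha\subseteq F'_\alpha$. The next two propositions are standard (Dirac 1961, Parra and Scheffler 1997). We prove the forms that we need.

**Proposition 1** *If all the separators of a tree decomposition of $F$ are complete, then the minimal triangulations of $F$ are exactly the unions of minimal triangulations of the graphs $F[V_t]$ induced by its bags.*

**Proof.** Gluing chordal graphs along complete sets preserves chordality. So any union of triangulations of the $F[V_t]$ triangulates $F$. Every triangulation $H$ contains such a union, namely that of the $H[V_t]$. A non-adjacent pair lies in at most one bag, so a union is minimal exactly when each of its terms is. □

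**Proposition 2** *Suppose that, for every separator $S$ of a tree decomposition of $F$, each side contains a connected set $C$ with $S\subseteq N_F(C)$. Then the graph $F'$ obtained by completing all the separators is safe.*

**Proof.** Let $H'$ be a minimal triangulation of $F'$, and let $F\subseteq H\subseteq H'$ with $H$ chordal. By Proposition 1, the sides of each separator $S$ are apart in $H'$, hence in $H$. If $u,v\in S$ were not adjacent in $H$, a shortest path between them through each side would together form a chordless cycle. Thus $F'\subseteq H$, and $H=H'$. □

## 3 COMPUTING MINIMAL ORDERINGS

Like the algorithm of de Campos and Huete, our subroutine completes a separator and divides the graph along it. The separators are chosen so that each part inherits only two completed sets, which can be stored without their edges. They are found by two competing searches, so that only the smaller part is paid for. This last device goes back to Even and Shiloach (1981).

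### 3.1 MERGING AND SPLITTING

An *instance* $(\Gamma,A,B)$ consists of a graph $\Gamma$ on a node set $V$ and two subsets of $V$. It represents the graph $F$ obtained from $\Gamma$ by completing $A$ and completing $B$. We write $X=A\setminus B$ and $Y=B\setminus A$, and call the nodes outside $A\cup B$ *inner*.

To *pad* an instance is to add new nodes that are isolated in $\Gamma$ and belong to both $A$ and $B$. A *solution* is an ordering of $V\setminus A$ which, followed by $A$, is a minimal ordering of $F$, and which keeps this property under any padding. Our goal is to solve $(G,\emptyset,\emptyset)$. We use two reductions.

**Merging.** Suppose that every node of $X$ is adjacent to every node of $Y$, so that $A\cup B$ is complete. If there is no inner node, any ordering of $Y$ is a solution. Otherwise choose an inner node $v$. The instance $(\Gamma,A\cup B,\{v\})$ represents the same graph, and a solution of it, followed by $Y$, solves $(\Gamma,A,B)$. Padding causes no difficulty: the new nodes just enlarge the final complete set $A\cup B$, and the added edges are unchanged.

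**Splitting.** Suppose that $P$ and $Q$ are connected and apart in $F$, that $P$ meets $X$ and that $Q$ meets $Y$. Suppose also that, for some naming $\{L,L'\}=\{P,Q\}$,
$$S=N_F(L)\subseteq N_F(L').$$
Of the two sets $L\cup S$ and $V\setminus L$, let $V_1$ be the one containing $P$ and $V_2$ the one containing $Q$. Then a solution of $(\Gamma[V_2],S,B)$, followed by a solution of $(\Gamma[V_1],A,S)$, solves $(\Gamma,A,B)$.

To see this, note that $A\subseteq N_F[P]\subseteq V_1$, $B\subseteq N_F[Q]\subseteq V_2$ and $V_1\cap V_2=S$. Thus the two instances represent $F'[V_2]$ and $F'[V_1]$, where $F'$ is $F$ with $S$ completed. The concatenated ordering produces the union of minimal triangulations of these graphs. It is minimal for $F'$ by Proposition 1, and for $F$ by Proposition 2. Padding nodes are adjacent to both $P$ and $Q$, so they join $S$ and pad both new instances.

In the instance on $L\cup S$ we need only the edges of $\Gamma$ incident with $L$. The nodes of $S\setminus N_\Gamma(L)$ are then isolated. They lie in $A$ if $L=P$, and in $B$ if $L=Q$, so they are padding and may be omitted. We call what remains the *small instance*.

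### 3.2 THE ALGORITHM

The algorithm is displayed in Figure 1. At the start of a call, each node receives the weight $w(v)=1+\deg_\Gamma(v)$, which stays fixed during that call. The *size* of the call is the initial total weight $\sigma$. The *load* $c(R)$ of a set $R$ is the weight of $R$ plus the weight of the inner nodes in $N_F(R)$.

To avoid repeating work, some nodes of $X\cup Y$ are *retired*. A node ceases to be retired when it leaves $X$ or $Y$, and at every merge.

```
Order(Γ, A, B)
 1 Fix the weights. No node is retired.
 2 Repeat {
 3   If all of X is retired, or all of Y is retired,
 4     merge (and stop if there was no inner node).
 5   Else {
 6     let x be a heaviest non-retired node of X ∪ Y.
       /* We take x in X. If x is in Y, exchange (A,X,P)
          with (B,Y,Q) in lines 7-13. */
 7     If x is adjacent to all of Y, retire x.
 8     Else {
 9       P = {x}, Q = {y}, with y in Y not adjacent to x.
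10       Repeat {
11         L = whichever of P, Q has less load (Q if tied);
           L' = the other one.
12         If N_F(L) ⊆ N_F(L'), leave this loop.
13         add to L a node of N_F(L) \ N_F(L'). }
14       split: call Order on the small instance, and
           continue with the instance on V \ L.
15       If c(L) < w(x) held in line 12, retire x. } } }
```

Figure 1: Algorithm for Computing a Minimal Ordering

**Theorem 4** *The deterministic algorithm in Figure 1 computes a minimal ordering in time $\tilde O(n+m)$.*

**Proof.** 1.- *Correctness.* Line 13 keeps $P$ and $Q$ connected and apart, so the splits are valid. The merges are valid because of the following invariant: a retired node of $X$ is adjacent to all of $Y$, and vice versa.

Consider a split with $L=Q$, the other case being symmetric. It replaces $B$ by $S=(B\setminus Q)\cup N_\Gamma(Q)$, so $X$ can only shrink. The retired nodes of $X$ are adjacent to a node of $Q\cap Y$, so they leave $X$. This preserves the invariant.

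In line 15, the inequality $c(L)<w(x)$ means that $L=Q$ and that $P=\{x\}$ never grew. Then $S\subseteq N_F(x)$, and $x$ is adjacent to all of the new $Y$.

2.- *The small instance has size $\sigma'\leq 3\sigma/4$.* At the split, $c(L)\le c(L')$ and $N_F(L)\subseteq N_F(L')$. Subtracting the weight of the inner neighbors of $L$ from both loads gives
$$w(L)\leq w(V\setminus N_F[L]).$$
Moreover, $\sigma'\leq w(N_F[L])$ and $\sigma'\leq 3w(L)$. Therefore $\sigma\geq\sigma'+\sigma'/3$.

3.- *The cost of a split.* We keep the non-retired nodes of $X\cup Y$ in a priority queue, and the adjacency lists in search trees. Each of $P$ and $Q$ takes its candidates from the list $X$ or $Y$, respectively, and from the adjacency lists of its own nodes. A rejected candidate stays rejected, and the list $A\cap B$ need not be read. Let $t$ be the final value of $c(L)$.

While $c(Q)<w(x)$, only $Q$ grows. During this stage we do not read the list of $x$, but test adjacency to $x$ by lookup. If the search ends in this stage, it costs $\tilde O(t+|N_\Gamma(x)\cap Y|)$, and $x$ is retired.

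Otherwise $t\geq w(x)$, and we claim that $w(P),w(Q)\leq2t$. Both initial nodes weigh at most $w(x)$. When a node $v$ is added to a set $R$, we have $c(R)\leq t$. If $v$ is inner, then $w(R\cup\{v\})\le c(R)$. If not, then $v\in X\cup Y$ is non-adjacent to the initial node of the other set. So $v$ is not retired, and $w(v)\leq w(x)\leq t$. This proves the claim.

We can therefore read all the lists of $P\cup Q$, and mark their neighbors, in time $\tilde O(t)$. A rejected candidate from $X$ or $Y$ is a $\Gamma$-neighbor of the other set, so there are $O(t)$ of them. In both cases, building the small instance and updating the current one take time $\tilde O(w(L))$.

4.- *A call costs $\tilde O(\sigma)$, excluding recursive calls.* At a split, the nodes of $L$ disappear and its inner neighbors cease to be inner. Each event happens at most once to a node, so the values of $t$ add up to at most $2\sigma$.

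The additional cost of retiring $x$, in line 7 or line 15, is charged to its edges between $X$ and $Y$. An edge joins $X$ and $Y$ during a single period, containing no merge. Indeed, a node leaving $Y$ never returns, and a node leaving $X$ returns only at a merge, when all the nodes of $Y$ leave $Y$. Hence each edge is charged at most once for each end.

The cost of a merge is charged to the earlier insertions into $B$ and to the retirements.

5.- *Total cost.* By part 2, the recursion has depth $O(\log n)$. Calls at the same depth have disjoint edge sets. A small instance receives the nodes of $L$, which leave its parent, and at most one copied node per edge. So the calls at depth $j$ have at most $n+jm$ nodes in all. Part 4 now gives the bound. □

## 4 CONTROLLING THE SIZE OF THE CLIQUES

Let $F$ be a connected graph and let $T$ be a set of at most $\kappa$ nodes, called *terminals*. We call the components of $F-T$ *blocks*. Completing $N_F(D)$ for a block $D$ is not always safe. However, any chosen blocks can be safely separated from each other.

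**Proposition 3** *Given $q$ marked blocks, we can compute, in time $\tilde O(|F|+\kappa^\omega+q\kappa^{\omega-1})$, a tree decomposition of $F$ and the graph $F'$ obtained by completing its separators, such that:*

*(a) $F'$ is safe, and all the separators are contained in $T$;*

*(b) there are at most $q+1$ bags, and each contains at most one marked block.*

Since the separators lie in $T$, each block $D$ meets exactly one bag, and that bag contains $N_F[D]$.

**Proof.** Let $D_1,\ldots,D_q$ be the marked blocks. Form a graph $J$ by contracting each $D_i$ to a node $d_i$ and completing $N_F(D_i)$. By Theorems 4 and 3, compute a rooted join tree of a minimal triangulation $H$ of $J$.

The neighbors of $d_i$ in $J$ form a complete set. By Proposition 1, $H$ adds no edge at $d_i$. So $K_i=N_J[d_i]$ is the only clique of $H$ containing $d_i$, and these cliques are distinct. Unless $K_i$ is the root, let $S_i\subseteq N_F(D_i)$ be its intersection with its parent.

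Contract all the edges of the join tree except those from the $K_i$ to their parents, taking unions of bags, and replace each $d_i$ by $D_i$. The result is a tree decomposition of $F$ with separators $S_i$, and it satisfies (b).

To prove safety we check the hypothesis of Proposition 2. On one side of $S_i$ we use $D_i$. For the other side, take a node $z$ in the parent of $K_i$ but not in $K_i$, and let $C$ be its component in $J-S_i$. The set $N_J(C)\subseteq S_i$ is complete in $J$. Applying Proposition 1 to the two bags $N_J[C]$ and the complement of $C$, we see that all the $H$-neighbors of $z$ lie in $N_J[C]$. They include $S_i$, so $N_J(C)=S_i$.

If an edge added inside $N_F(D_j)$ has an end in $C$, then $d_j\in C$, and that edge can be replaced by a path through $D_j$. Hence, on expanding the nodes $d_j$, the set $C$ becomes a connected set of $F$ with neighborhood $S_i$, as required.

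The edges added to form $J$, and those added to form $F'$, are each given by the product of a $\kappa\times q$ incidence matrix with its transpose. This takes $\lceil q/\kappa\rceil$ products of $\kappa\times\kappa$ matrices. The sets $S_i$ and the bags can be read from the representation in Theorem 3, and $\sum_i|K_i|=O(|F|)$. So the remaining work is $\tilde O(|F|+\kappa^2)$. □

Even when all the blocks are small, a minimal triangulation may collect nodes from many of them in one clique. This is what happens in $K_{2,n-2}$. We now show that marking a small random sample of blocks prevents it.

**Definition 2** *A block $D$ links two disjoint sets $X,Y\subseteq T$ if $N_F(D)$ meets both. A marking is sufficient if, whenever the blocks linking $X$ and $Y$ have more than $25W$ nodes in total, at least two of them are marked.*

This is a form of $\varepsilon$-net (Haussler and Welzl 1987), and we obtain it in the usual way.

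**Proposition 4** *Suppose that every block has at most $W$ nodes. Mark each block $D$ independently with probability $\min(1,\kappa|D|/W)$. Then the marking is sufficient with probability at least $1-e^{-1.9\kappa}$.*

**Proof.** Fix $X$ and $Y$ whose linking blocks have more than $25W$ nodes. If two of these blocks have probability 1, there is nothing to prove. Otherwise, those with probability below 1 have more than $24W$ nodes, and the expected number marked among them is $\lambda>24\kappa$. By Chernoff's bound, fewer than two are marked with probability at most $e^{-\lambda/8}<e^{-3\kappa}$. There are at most $3^\kappa$ pairs $(X,Y)$. □

**Proposition 5** *Suppose that every block has at most $W$ nodes, and that $F'$ is obtained from a sufficient marking by Proposition 3. Then every clique of every minimal triangulation of $F'$ has at most $\kappa+50W$ nodes.*

**Proof.** By Proposition 1, such a clique $K$ is a clique of a minimal triangulation of $F_t=F'[V_t]$, for some bag $V_t$. We first show:

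(∗) *If $X,Y\subseteq T\cap V_t$ are apart in $F_t$, then the blocks linking them have at most $25W$ nodes.*

If a block $D$ lies in another bag, then $N_F(D)\cap V_t$ is contained in a separator. That separator is complete in $F'$, so $D$ does not link $X$ and $Y$. Since $V_t$ contains at most one marked block, (∗) follows from sufficiency.

For $v\in V_t\setminus T$, let $D(v)$ be its block. If a connected set $C$ of $F_t$ contains both a neighbor of $v$ and a terminal, then it contains a terminal of $N_F(D(v))$. It suffices to walk from $v$ into $C$ until the first terminal is met.

Call a component of $F_t-K$ *anchored* if it contains a terminal. There are two cases.

1.- *Every node of $K\setminus T$ is adjacent to at least two anchored components.* Color the anchored components red or blue at random. Each node of $K\setminus T$ is adjacent to both colors with probability at least $1/2$. So, for some coloring, at least half of these nodes are. Their blocks link the red terminals with the blue terminals, which are apart. By (∗), $|K\setminus T|\leq50W$.

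2.- *Some $v\in K\setminus T$ is adjacent to at most one anchored component.* The non-anchored components adjacent to $v$ lie inside $D(v)$. If $v$ is adjacent to no anchored component, Theorem 2(b) gives $K\subseteq N_F[D(v)]$, and we are done. Otherwise let $C$ be that component, and let $S=N_{F_t}(C)$. Theorem 2(b) gives
$$K\subseteq N_F[D(v)]\cup S.$$
By Theorem 2(a), $F_t-S$ has another component $C'$ with neighborhood $S$. If $C'$ contains no terminal, it lies in a single block, and $|S\setminus T|\leq W$. If it contains one, then the block of each node of $S\setminus T$ links $C\cap T$ with $C'\cap T$, and (∗) gives $|S\setminus T|\leq25W$. Hence $|K\setminus T|\le 26W$. □

It remains to make the blocks small. This is the only place where the given ordering $\alpha$, of width at most $k$, is used.

Given a connected set $D$ of $G$, insert its nodes in the order $\alpha$ until the insertion of some node $v$ creates a component $C$ with more than $|D|/2$ nodes. Define
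$$Z(D)=\{v\}\cup(N_G(C)\cap D).$$
By Theorem 1(a), $|Z(D)|\leq k+1$. Each component of $G[D]-Z(D)$ lies either in a component of $G[C]-v$ or outside $C$, so it has at most $|D|/2$ nodes. With a union-find structure, $Z(D)$ is found in time $\tilde O(|G[D]|)$.

From now on $\kappa=(k+1)\lceil\log_2n\rceil$, and a block is *large* if it has more than $W$ nodes. The complete algorithm is displayed in Figure 2.

```
Guard(F, T)
 1 If F - T has a large block D {
 2   T = T ∪ Z(D).
 3   mark the large blocks of F - T.
 4   compute F' and the bags V_t (Proposition 3).
 5   return the union of the graphs Guard(F'[V_t], T ∩ V_t). }
 6 Else {
 7   mark blocks at random (Proposition 4).
 8   return F' (Proposition 3). }

Main
 9 If W ≥ n, return Order(G, ∅, ∅).
10 Repeat β = Order(Guard(G, ∅), ∅, ∅)
11 Until β has width less than κ + 50W on G.
12 Return β.
```

Figure 2: Algorithm for Computing a Minimal Ordering of Small Width

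**Theorem 5** *Given a connected graph $G$, an ordering of width at most $k$ and an integer $W\geq1$, the algorithm in Figure 2 returns a minimal ordering of $G$ of width less than*
$$50W+(k+1)\lceil\log_2 n\rceil .$$
*Its expected running time is $\tilde O(m+nk^\omega/W)$.*

**Proof.** By Theorem 4 we may assume that $W<n$.

1.- *The recursion.* By induction, a call at depth $j$ has the following properties.

- The graph $F$ is connected, and its edges not in $G$ have both ends in $T$.
- There are at most $j(k+1)$ terminals.
- There is at most one large block, and it has at most $n/2^j$ nodes.

Connectivity is inherited because the separators are complete. The last property follows from Proposition 3(b) and the choice of $Z(D)$. Consequently the depth is at most $\lceil\log_2n\rceil$, and we always have $|T|\leq\kappa$.

The non-terminal nodes of a call are passed to at most one child each. Hence at most $n/W$ calls at each depth have a large block, and these calls mark at most $n/W$ blocks in all. By Proposition 3(b), they have at most $2n/W$ children. So the number of leaves of the recursion is at most $2(n/W)\lceil\log_2n\rceil$, and the total number of calls is $\tilde O(n/W)$.

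2.- *Minimality.* We claim that each call returns a safe supergraph of its argument. For a leaf this is Proposition 3(a). In line 5, the returned graph has a tree decomposition with bags $V_t$ and complete separators. By Proposition 1, any of its minimal triangulations is a union of minimal triangulations of the graphs returned by the children. By induction, these are minimal for the $F'[V_t]$. Their union is then minimal for $F'$, hence for $F$. This proves the claim, and so $\beta$ is always minimal for $G$.

3.- *Width.* Since $\kappa\geq2\log_2n$, Proposition 4 shows that the probability of an insufficient marking at some leaf is at most
$$2n\lceil\log_2n\rceil\, n^{-5}<1/2 .$$
By the decomposition in part 2, every clique of $G_\beta$ is a clique of a minimal triangulation of a graph returned by a leaf. If all the markings are sufficient, Proposition 5 bounds its size by $\kappa+50W$. Thus line 10 is executed at most twice in expectation. The test in line 11 uses Theorem 3.

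4.- *Time.* At each depth, the edges with a non-terminal end are distinct edges of $G$. Each call has at most $\kappa^2$ other edges. So the graphs of all the calls, and the final graph, have total size $\tilde O(m+n\kappa^2/W)$.

Line 3 marks $\tilde O(n/W)$ blocks in all. The blocks of different leaves are disjoint, so line 7 marks at most $\kappa n/W$ blocks in expectation. Adding the bound of Proposition 3 over the $\tilde O(n/W)$ calls gives
$$\tilde O\Big(m+\frac nW\,\kappa^\omega+\frac{\kappa n}{W}\,\kappa^{\omega-1}\Big)=\tilde O(m+nk^\omega/W).$$
By Theorem 4, the final call to Order respects the same bound. □

**Corollary 1** *Given a connected graph and an ordering of width at most $k$, a minimal ordering of width $O(k^\omega)$ can be computed in expected time $\tilde O(m)$.*

**Proof.** If $k\geq\log_2n$, then $\kappa=O(k^2)$, and we apply Theorem 5 with $W=\lceil k^\omega\rceil$.

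If $k<\log_2n$, ordinary thinning (Kjærulff 1990) is fast enough. Build $G_\alpha$, which has at most $nk$ edges and $nk^2$ triangles, and record the triangles on each edge. Delete added edges, according to Theorem 1(c), for as long as possible. A test takes $O(k^2)$ lookups, since a complete set has at most $k+1$ nodes. After a deletion, only the at most $2k$ edges that shared a triangle with the deleted one can have become deletable. The total time is $\tilde O(nk^4)=\tilde O(n)$, and Theorem 1(b) supplies the ordering. □

Bernstein et al. (2021) compute, in time $m^{1+o(1)}$ and with high probability, a tree decomposition of width $O(\mathrm{tw}\log^3n)$. Removing its leaf bags one by one gives an ordering of no greater width. Corollary 1 therefore yields the following result.

**Corollary 2** *For any connected graph of treewidth $\mathrm{tw}$, a minimal ordering of width $O((\mathrm{tw}\log^3n)^\omega)$ can be computed, with high probability, in time $m^{1+o(1)}$.*

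## 5 A LOWER BOUND FOR PRESERVING THE WIDTH

The Orthogonal Vectors problem asks whether, among $r$ binary vectors of dimension $d=\lceil\log^2r\rceil$, there are two with no common 1. The *Orthogonal Vectors Hypothesis* states that no bounded-error randomized algorithm solves it in time $O(r^{2-\delta})$ with $\delta>0$. It follows from the randomized Strong Exponential Time Hypothesis (Williams 2005). We encode coordinates by nodes to be eliminated, as Fahrbach et al. (2017) did for the minimum degree ordering.

**Theorem 6** *Assume the Orthogonal Vectors Hypothesis, and let $0<\varepsilon\leq1/2$ and $\delta>0$. No bounded-error randomized algorithm, given a connected graph and an ordering of width at most $k$, finds a minimal ordering of width at most $k+k^{1-\varepsilon}$ in time $O(m^{2/(2-\varepsilon)-\delta})$.*

**Proof.** Let $R$ be the set of $r$ vectors, with $r$ large, and put $s=\lceil r^{1-\varepsilon}\rceil$. Discard the coordinates that are always 0. If some coordinate is 1 in more than $r-4s$ vectors, every orthogonal pair uses one of the others, and exhaustive search takes time $O(srd)$. So we assume that there is no such coordinate.

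1.- *The graph.* On the node set $R$, draw $\lceil4r^2\ln r/s\rceil$ pairs, uniformly and independently, and make them edges. For each coordinate add $5s$ nodes, each adjacent to the vectors having a 1 there. The resulting graph $G$ has $\tilde O(r^{2-\varepsilon})$ edges. Eliminating the coordinate nodes first gives an ordering of width at most $k=r-1$.

Two given disjoint $s$-subsets of $R$ are apart with probability at most $r^{-8s}$. So, with probability $1-o(1)$, no two such subsets are apart. Also with probability $1-o(1)$, the graph is connected, and a fixed orthogonal pair, if there is one, is not an edge. Assume that these events hold.

Let $H$ be a minimal triangulation of width at most $k+s$. We show that $R$ is complete in $H$ if and only if there is no orthogonal pair.

2.- *Suppose that $u,v$ are orthogonal and not adjacent in $G$.* Adding to $G$ all the pairs in $R$ except $uv$ gives a chordal graph, because the neighborhood of each coordinate node becomes complete. If $R$ were complete in $H$, then $H$ would properly contain this graph, contradicting minimality.

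3.- *$H[R]$ has a complete set with more than $r-4s$ nodes.* Pairwise apart subsets of $R$, each smaller than $s$, contain fewer than $3s$ nodes in total. Otherwise they could be grouped into two apart sets of size at least $s$. In particular, $H[R]$ has a component with at least $s$ nodes.

Insert the nodes of $H[R]$ in an ordering given by Theorem 1(b), until some node $v$ creates a component $C$ with at least $s$ nodes. Then $|C\setminus\{v\}|<3s$, and fewer than $s$ nodes of $R$ lie outside $N_{H[R]}[C]$. The remaining set $\{v\}\cup N_{H[R]}(C)$ is complete, by Theorem 1(a).

4.- *Suppose that there is no orthogonal pair.* Extend the set in part 3 to a clique $K$ of $H$. Since $|K|\leq r+s$, it contains fewer than $5s$ coordinate nodes. So each coordinate has a node outside $K$.

Assume that some $u\in R$ is not in $K$, and let $C$ be its component in $G-K$. Every other vector shares with $u$ a neighbor outside $K$, so $R\subseteq N_G[C]$. By Theorem 2(a), some $z\in K$ has no neighbor in $C$, and $z$ must be a coordinate node.

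The neighbors of $z$ lie in $R\setminus C\subseteq K$, so $z$ is adjacent to no component of $G-K$. By Theorem 2(b), it is then adjacent in $G$ to all the rest of $K$. Its coordinate is therefore 1 in more than $r-4s$ vectors, a contradiction. Hence $R\subseteq K$.

5.- *The reduction.* Given a minimal ordering, $R$ is complete in its triangulation exactly when the first node of $R$ has all the others as later neighbors. By Theorem 1(a), one graph search decides this. The supposed algorithm would thus solve Orthogonal Vectors in time $\tilde O(r^{2-\varepsilon}+r^{2-\delta(2-\varepsilon)})$, contrary to the hypothesis. □

Taking $\varepsilon=1/2$, the hypothesis excludes time $O(m^{4/3-\delta})$ for every method that only deletes edges from the given triangulation.

## 6 CONCLUDING REMARKS

A minimal chordal I-map of width polynomial in the treewidth can be obtained, as an elimination ordering, in time almost linear in the size of the Markov network. Randomization affects the width or the running time, but never minimality. Our bounds take the Markov network, or the moral graph of a dag, as input. They do not concern the independence tests needed to learn it.

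Theorems 5 and 6 do not match. Starting from width $k$, nearly linear time gives width $O(k^\omega)$ and, under the Orthogonal Vectors Hypothesis, cannot guarantee width $k+k^{1-\varepsilon}$. We have not determined whether width $\tilde O(k)$ is attainable in nearly linear time.
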